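# Attaining the Uniform Cramér–Rao Bound in Three or More Dimensions: A Criterion and a Classification of Exponential Families

Claude

*Autonomous unpublished manuscript*

***Abstract*—The uniform Cramér–Rao lower bound (UCRLB) is the least total variance compatible with a given Frobenius norm of the bias gradient. We ask when a single estimator, based on iid measurements, can asymptotically attain this bound throughout an open set of parameters. We treat the unweighted norm in dimension at least three.**

**For smooth regular models, we show that if two estimators attain the bound at different bias levels, then the Fisher information is locally a scalar function times a Hessian that satisfies one commutator identity. Conversely, if the Fisher information has this form and an asymptotically efficient estimator exists, then the whole tradeoff curve is attained.**

**For exponential families in their natural parameters, we determine when any estimator attains the bound. The family must be an orthogonal product, be spherically symmetric, or have a special variance function that is quadratic up to a scalar matrix. On finite sample spaces, this leaves products and multinomial models on orthocentric point sets. For centered log-ratios, the bound is attained by smoothing with an explicit data-dependent pseudocount. For adjacent-category logits, no estimator attains it.**

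***Index Terms*—Bias gradient, Cramér–Rao bound, exponential families, orthocentric simplex, penalized maximum likelihood.**

## I. Introduction

Regularized estimators accept some bias in return for a smaller variance. The benchmark for this exchange is the uniform Cramér–Rao lower bound (UCRLB) of Hero, Fessler, and Usman [1], which concerns one scalar function of the parameters. Eldar [2] extended it to the total variance of a vector estimate, with a constraint on the Frobenius norm of the bias gradient matrix, and showed that Tikhonov regularization attains it in the linear Gaussian model.

For other models, [2, eq. (84)] is a condition under which a penalized maximum likelihood (PML) estimator attains the vector bound asymptotically. The condition is analyzed there for a scalar parameter, where it often holds for a large class of penalties. Later work has restricted the bias to be linear [3], optimized it as a function in Bayesian problems [4], or bounded the bias–variance tradeoff in nonparametric models [5]. We know of no characterization of the models in which the vector UCRLB can be attained. For the unbiased bound, the corresponding question has a classical answer [6].

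In this paper, we give such a characterization in dimension $m\ge3$. The vector case has an obstruction that is absent for scalars. The bound prescribes a bias gradient at each point separately, whereas the bias gradients of one estimator must form a Jacobian. The only freedom left is the choice of the bias level at each point.

Section II makes this obstruction precise. In Section III, we show for general smooth models that two attaining estimators force a commutator identity, and that this identity in turn yields the whole tradeoff curve. In Section IV, we solve the identity for exponential families and show that whenever some estimator attains the bound there, a PML estimator does so locally. Section V treats finite sample spaces, where the answer is a matter of Euclidean geometry, and Section VI applies it to the multinomial distribution.

The variance functions that appear are related to the simple quadratic families of Casalis [7] and to the families with an undetermined scalar term of Letac and Wesołowski [8]. Orthocentric point sets go back to Egerváry; see [9]. Pairs of commuting Hessians are studied in differential geometry [10]. Our equation (6) resembles the systems of Loewner equations in [11], and this resemblance suggested the examples of Section V. No result of these works is used in the proofs.

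All vectors are real. We write $[X,Y]=XY-YX$, $v\wedge w=vw^T-wv^T$, and $v\odot w=vw^T+wv^T$. The derivative in the direction $v$ is $\partial_v$, abbreviated by a subscript, as in $J_v$ or $\beta_v$. The Jacobian of a vector field $f$ is $\nabla f$. A linear map $v\mapsto C(v)$ is *totally symmetric* if $u^TC(v)w$ is symmetric in $u,v,w$. Thus, a symmetric matrix field $X$ is locally a Hessian exactly when $v\mapsto X_v$ is totally symmetric.

## II. The UCRLB on an Open Set

We estimate $x$ from $N$ iid measurements with density $p(y;x)$. The parameter lies in a convex open set $\Omega\subset\mathbb R^m$, $m\ge2$, and $J(x)$ is the Fisher information of one measurement. All estimators are taken to have locally bounded second moments.

*Assumption 1:* $J$ is $C^\infty$ and positive definite. The mean of every estimator is continuously differentiable and may be differentiated under the integral sign.

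An estimator $\hat x_N$ with covariance $\Sigma_N$ and bias gradient $D_N$ obeys the biased Cramér–Rao bound

$$N\operatorname{Tr}\Sigma_N\ge\operatorname{Tr}\big((I+D_N)J^{-1}(I+D_N)^T\big).\tag{1}$$

Let $0<\gamma<m$. By [2, Sec. III], the right side has a unique minimizer $D$ subject to $\operatorname{Tr}(D^TD)\le\gamma$, given by

$$I+D=F(x,\beta):=GJ,\qquad G=(J+\beta I)^{-1},\qquad \beta^2\operatorname{Tr}G^2=\gamma.\tag{2}$$

The last equation is a bijection between $\beta\in(0,\infty)$ and $\gamma\in(0,m)$. The minimum $\mathcal U(x,\gamma)=\operatorname{Tr}(G^2J)$ is the UCRLB.

*Definition 1:* A sequence of estimators *attains the UCRLB* on a nonempty open set $U$, with *level* $\gamma:U\to(0,m)$, if for every $x\in U$

$$\operatorname{Tr}(D_N^TD_N)\to\gamma(x),\qquad N\operatorname{Tr}\Sigma_N\to\mathcal U(x,\gamma(x)).$$

As in [2, Sec. VI-C], each estimator is compared with the bound at its own level. We require neither continuity of the level nor uniform convergence. The excluded levels $0$ and $m$ correspond to unbiased and constant estimators.

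To construct estimators, we also use the usual efficiency property of maximum likelihood. Let $\Delta_N=N^{-1/2}\sum_i\nabla\log p(y_i;x)$.

*Assumption 2:* There are estimators $\tilde x_N$ such that $\sqrt N(\tilde x_N-x)-J^{-1}\Delta_N\to0$ in mean square for every $x$.

*Lemma 1:* Let Assumption 1 hold.

(a) If a sequence attains the UCRLB on $U$, then $U$ contains a ball with a smooth function $\beta>0$ such that $F(x,\beta(x))$ is a Jacobian, and $\beta$ corresponds to the level through (2) almost everywhere.

(b) Suppose that $F(x,\beta(x))=\nabla f(x)$ on a convex open set $U$, with $\beta>0$ smooth. Under Assumption 2, $f$ has an extension to $\mathbb R^m$ for which $f(\tilde x_N)$ attains the UCRLB on $U$, with the level given by (2).

*Proof:* See Appendix A. □

Differentiation of $F=I-\beta G$ gives

$$\partial_vF=G(\beta J_v-\beta_vJ)G.\tag{3}$$

The problem is therefore to find $\beta$ for which $(\beta J_v-\beta_vJ)Gw$ is symmetric in $v,w$.

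## III. A Criterion for General Models

We begin with two algebraic facts.

*Lemma 2:* Let $X$ be a Hessian field and $Q$ a symmetric matrix.

(a) Let $X+sI$ be invertible and $a=-(X+sI)b$. Each of the expressions

$$\big(X_v-(b^Tv)Q\big)(X+sI)^{-1}w,\qquad X_wXv+(a^Tv)Qw\tag{4}$$

is symmetric in $v,w$ if and only if $[X,X_u]=Qu\wedge a$ for all $u$.

(b) Let $m\ge3$, let $Q$ be invertible, and let $T$ be totally symmetric. If $2[T(w),T(v)]=Qv\wedge Bw-Qw\wedge Bv$ for all $v,w$, then $B$ is symmetric.

*Proof:* Replacing $v,w$ by $(X+sI)v,(X+sI)w$ turns the first expression into the second plus the symmetric term $sX_vw$. Antisymmetrizing the second and pairing with $u$ gives $v^T([X,X_u]-Qu\wedge a)w$. This proves (a).

For (b), apply the identity to $u$ and sum cyclically over $u,v,w$. The left side vanishes, and the right side is the cyclic sum of $(u^TBw-w^TBu)Qv$. Now take $u,v,w$ linearly independent. □

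### A. Fisher Information That Is a Hessian

Suppose first that $J$ is a Hessian. By (3) and Lemma 2(a), $F$ is locally a Jacobian if and only if there is a vector field $a$ with

$$[J,J_v]=Jv\wedge a\quad\text{for all }v\tag{5}$$

and

$$\nabla\log\beta=-(J+\beta I)^{-1}a.\tag{6}$$

Condition (5) does not involve $\beta$. It also determines $a$: with $e_i$ the standard basis,

$$a=\frac1{1-m}\sum_i[J,J_{J^{-1}e_i}]\,e_i.\tag{7}$$

To study (6), we define

$$C(v)=J^{-1}(J_v-av^T),\qquad S=J^{-1}\nabla a.\tag{8}$$

*Lemma 3:* Let $m\ge3$, and let the Hessian $J$ satisfy (5). Then $C$ is totally symmetric, $S$ is symmetric, and

$$[J,C(v)]=v\wedge a,\qquad J_v=C(Jv)+(a^Tv)I,\tag{9}$$

$$2[C(w),C(v)]=v\wedge Sw-w\wedge Sv,\tag{10}$$

$$2\big(\partial_wC(v)-\partial_vC(w)\big)=Sv\odot w-Sw\odot v.\tag{11}$$

Wherever $J$ is not a scalar matrix, there are smooth scalars $\kappa,\sigma$ with

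$$S=2\kappa J+\sigma I.\tag{12}$$

*Proof:* See Appendix B. □

It follows that $\nabla a=JS$ is symmetric and commutes with $J$. Put $n=Ga$. Its total derivative, with $\nabla\beta=-\beta n$ substituted from (6), is

$$\nabla n=G\big(\nabla a-J_n+\beta nn^T\big).$$

By (5), $[J,J_n]=Jn\wedge(J+\beta I)n=[J,\beta nn^T]$. The matrix in parentheses is thus symmetric and commutes with $J$, so $\nabla n$ is symmetric for every $\beta$. This is the Frobenius integrability condition for (6).

Moreover, $\|n\|\le\|J^{-1}a\|$ for all $\beta>0$, so $\log\beta$ cannot blow up along a segment. Hence, *on a convex open set where (5) holds, (6) has a unique global solution for every initial value $\beta(x_0)>0$.*

### B. Two Attaining Estimators

Now let $J$ be arbitrary and $m\ge3$. Suppose that two sequences attain the UCRLB on $U$ with levels that differ everywhere. Lemma 1 provides a ball and smooth functions $\beta,\beta'$, nowhere equal, for which

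$$H=\beta(J+\beta I)^{-1},\qquad H'=\beta'(J+\beta'I)^{-1}$$

are Hessians. Put $s=\beta/(\beta'-\beta)$ and $Q=H-H^2$. Then $s(1+s)\neq0$, the matrix $H+sI$ is invertible, and $H'=(1+s)H(H+sI)^{-1}$. Therefore

$$\partial_vH'=(H+sI)^{-1}\big(s(1+s)H_v-s_vQ\big)(H+sI)^{-1}.$$

Let $n=\nabla s/(s(1+s))$, which is a gradient. By Lemma 2(a),

$$[H,H_v]=Qv\wedge c,\qquad c=-(H+sI)n.\tag{13}$$

We will deduce that $H^{-1}c$ is also a gradient.

Differentiate (13) along $w$ and antisymmetrize. The second expression in (4) gives $Q_wv-Q_vw=(c^Tv)Qw-(c^Tw)Qv$, and we obtain

$$2[H_w,H_v]=Qv\wedge Bw-Qw\wedge Bv,\qquad B=\nabla c-cc^T.$$

By Lemma 2(b), $\nabla c$ is symmetric. Differentiating the second relation in (13) gives

$$(H+sI)\nabla n=-(\nabla c+cc^T)-T,\qquad T=H_n+s(1+s)nn^T-cc^T.\tag{14}$$

Since $Q=-(H+sI)^2+(1+2s)(H+sI)-s(1+s)I$, we have

$$[H,H_n]=Qn\wedge c=Hc\wedge c-s(1+s)Hn\wedge n,$$

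which says that $T$ commutes with $H$. Both $\nabla n$ and the right side of (14) are symmetric, so $\nabla n$ commutes with $H$. Hence so does $\nabla c+cc^T$.

Equation (14) and the relation $[H,T]=0$ also hold with $s$ replaced by $0$ and $n$ by $n_0=-H^{-1}c$, by the same calculation. Thus $H\nabla n_0$ is symmetric and commutes with $H$. Consequently, $\nabla n_0$ is symmetric, and $n_0=\nabla\log\rho$ for some $\rho>0$.

Let $\bar J=\rho(H^{-1}-I)=(\rho/\beta)J$. Then

$$\partial_v\bar J=-\rho H^{-1}\big(H_v-(n_0^Tv)Q\big)H^{-1},$$

so $\bar J$ is a Hessian by (13) and Lemma 2(a) with $s=0$. The matrix $F$ does not change when $J$ and $\beta$ are multiplied by the same function. Therefore, $(\bar J+\rho I)^{-1}\bar J$ is a Jacobian, and $\bar J$ satisfies (5). Combining this with Section III-A and Lemma 1(b), we have proved the following.

*Theorem 1:* Let $m\ge3$, and let Assumption 1 hold.

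(a) Suppose that two sequences attain the UCRLB on $U$ with levels that differ at every point. Then every open subset of $U$ contains a ball on which $J$ is a positive smooth function times a Hessian that satisfies (5).

(b) Suppose that $J$ has this form on a convex open set $U$ and that Assumption 2 holds. Then for every $x_0\in U$ and $\gamma_0\in(0,m)$, some sequence attains the UCRLB on $U$ with level $\gamma_0$ at $x_0$.

One sequence is not enough in (a). Take a smooth $u$ for which $H=\nabla^2u$ is diagonal at $0$, with distinct entries in $(0,1)$, and $\partial_1\partial_2\partial_3u(0)\ne0$. By Nash's embedding theorem [12], $J=H^{-1}-I$ is near $0$ the Fisher information of a model $y=h(x)+\text{Gaussian noise}$. Projecting the sample mean on the image of $h$ verifies Assumption 2, and $\beta\equiv1$ gives an attaining sequence. However, (13) fails near $0$, as the $(1,2)$ entry with $v=e_3$ shows.

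## IV. Exponential Families

### A. Classification

Let $p(y;x)=\exp(x^Tt(y)-\psi(x))$ with respect to a base measure under which $t$ is not concentrated on a hyperplane. Let $\Omega\neq\emptyset$ be the interior of the set where $\psi$ is finite. This setting includes the linear Gaussian model, log-linear models, and logistic and Poisson regression with a replicated design.

The function $\psi$ is analytic, the mean of $t$ is $\mu=\nabla\psi$, and $J=\nabla^2\psi$. Assumption 1 holds. Assumption 2 holds for the maximum likelihood estimate $\mu^{-1}(\bar t)$, where $\bar t$ is the sample mean, provided we replace it by $0$ when it does not exist or its norm exceeds $N$. This follows from a Taylor expansion, since $\bar t$ leaves any neighborhood of $\mu$ with exponentially small probability.

Because $J$ is already a Hessian, one attaining sequence gives (5) on a ball. By (7) and analyticity, (5) then holds on all of $\Omega$. Together with Section III-A, this proves the equivalence of the first three statements below.

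*Theorem 2:* For an exponential family with natural parameter of dimension $m\ge3$, the following are equivalent.

1. Some sequence of estimators attains the UCRLB on some open set.
2. For every $x_0\in\Omega$ and $\gamma_0\in(0,m)$, some sequence attains it on $\Omega$ with level $\gamma_0$ at $x_0$.
3. Identity (5) holds on $\Omega$.
4. The family is of at least one of the following types.
   - *Product:* the coordinates of $t$ in some orthonormal basis are independent.
   - *Spherical:* $\psi(x)-c^Tx$ depends only on $\|x-x^*\|$, for some $c$ and $x^*$.
   - *Quadratic:* for a constant symmetric $B$, a constant totally symmetric $A$, a constant $\kappa$, and a scalar function $g$,

$$J=B+A(\mu)-\kappa\mu\mu^T+g(x)I.\tag{15}$$

*Proof:* See Appendix C. □

The linear Gaussian model is of quadratic type with $A=0$ and $\kappa=0$. The multinomial and negative multinomial families in their standard natural parameters have $A(\mu)=\operatorname{diag}(\mu)$. Note that a failure of (5) at a single point rules out every estimator on every open set.

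### B. The PML Estimator

Suppose that the conditions of Theorem 2 hold. Choose $f$ with $\nabla f=F$ and $f(x_0)=x_0$. The map $\mu\circ f^{-1}$ has the symmetric positive definite Jacobian $J+\beta I$, evaluated at the preimage under $f$. On a small closed ball around $x_0$, it is therefore the gradient of a strictly convex function $\Phi$.

With the penalty $R=\Phi-\psi$, the penalized log-likelihood $\sum_i\log p(y_i;x)-NR(x)$ equals $N(x^T\bar t-\Phi(x))$. Its maximizer over the ball is bounded, and it equals $f(\mu^{-1}(\bar t))$ whenever $\bar t$ is close to $\mu(x_0)$. Hence this PML estimator attains the UCRLB in a neighborhood of $x_0$.

## V. Finite Sample Spaces

We call a finite set $\{t_k\}$ that affinely spans $\mathbb R^m$ *orthocentric* if there are real numbers $\omega_k$ with

$$\|t_k-t_l\|^2=\omega_k+\omega_l,\qquad k\ne l.\tag{16}$$

Equivalently, any two segments with four distinct endpoints in the set are perpendicular [9]. For coefficient vectors $w,w'$ with zero sum, (16) gives

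$$\Big(\sum_kw_kt_k\Big)^T\Big(\sum_kw'_kt_k\Big)=\sum_k\omega_kw_kw_k'.\tag{17}$$

At most one $\omega_k$ is nonpositive. By (17), $\omega_kw_k$ is constant for every affine dependence $w$, so a nonzero dependence is proportional to $(1/\omega_k)$. The set therefore consists of the vertices of a simplex, possibly with one interior point, which is the orthocenter.

Let $t$ take the value $t_k$ with probability $p_k(x)\propto c_ke^{x^Tt_k}$, where $c_k>0$. Define

$$f=\sum_kw_kt_k,\qquad w_k=\frac{\log(1+\alpha\omega_kp_k)}{\omega_k},\qquad\sum_kw_k=\theta,\tag{18}$$

with $w_k=\alpha p_k$ if $\omega_k=0$. Here $\theta>0$ is a constant, and the last equation determines $\alpha=\alpha(x)>0$. By the implicit function theorem, $\alpha$ exists locally for small $\theta$.

Let a dot denote $\partial_v$. Then $\sum_k\dot w_k=0$ and $(1+\alpha\omega_kp_k)\dot w_k=\alpha\dot p_k+\dot\alpha p_k$. By (17), $t_k^T\dot f-\omega_k\dot w_k$ does not depend on $k$. Since $J=\sum_kp_k(t_k-\mu)t_k^T$, we find

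$$(I+\alpha J)\dot f=\sum_k(1+\alpha\omega_kp_k)\dot w_k(t_k-\mu)=\alpha\dot\mu=\alpha Jv.$$

Thus $\nabla f=F(x,1/\alpha)$, and (5) holds. It also holds for a sum of $n$ independent copies of $t$, for which $J$ is multiplied by $n$. Apart from products, there are no other examples.

*Theorem 3:* Consider an exponential family with natural parameter of dimension $m\ge3$ in which $t$ takes finitely many values. The UCRLB is attained on some open set if and only if the family is of product type, or $t$ is distributed as a sum of $n\ge1$ iid draws from an orthocentric set.

*Proof:* Sufficiency was just shown. For necessity, see Appendix D. □

If $n=1$ and all $\omega_k\ge0$, then (18) defines a smooth function on the closed probability simplex for every $\theta>0$. Substituting the empirical frequencies $\hat p_k$ gives a bounded estimator that equals $f(\tilde x_N)$ except with exponentially small probability. It therefore attains the UCRLB on all of $\mathbb R^m$.

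Theorem 3 also excludes the Ising model on $k\ge3$ spins whose parameters are all the fields and at least one coupling. Its statistic takes $2^k$ values, all of which are extreme points, and $k<m\le k(k+1)/2$. A product has at least $2^m$ values, and the orthocentric case has only $m+1<2^k$ extreme points.

## VI. Example

Consider a categorical measurement with $K=m+1\ge4$ cells, under three common parameterizations.

For baseline logits, the points $t_k$ are $0,e_1,\dots,e_m$. They satisfy (16) with weights $0,1,\dots,1$, so the bound is attained by (18).

For adjacent-category logits $x_k=\log(p_k/p_{k-1})$, the points are $t_k=e_1+\dots+e_k$, $0\le k\le m$. They are too few for a product, and $(t_2-t_0)^T(t_3-t_1)=1$. By Theorem 3, no estimator attains the bound on any open set. In particular, no penalty makes the PML estimator do so.

For centered log-ratios, $x$ lies in the hyperplane $\sum_kx_k=0$ and $p_k\propto e^{x_k}$. The points form a regular simplex with $\omega_k=1$, and (18) becomes

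$$\hat x_k=\log(\hat p_k+\hat\beta)-\frac1K\sum_l\log(\hat p_l+\hat\beta),\qquad\prod_k\Big(1+\frac{\hat p_k}{\hat\beta}\Big)=e^\theta.\tag{19}$$

This is additive smoothing with the data-dependent pseudocount $N\hat\beta$. It attains the UCRLB everywhere, and varying $\theta$ sweeps the whole tradeoff curve.

The estimator (19) is a PML estimator globally, with the penalty

$$R(x)=\log\Big(1-\frac{Kr}{\sum_ke^{x_k}}\Big),\qquad r=e^{-\theta/K}.$$

Indeed, the penalized log-likelihood is $N\big(\hat p^Tx-\log(\sum_ke^{x_k}-Kr)\big)$. At a stationary point on the hyperplane, $e^{x_k}=r(1+\hat p_k/b)$ for some $b>0$, and $\sum_kx_k=0$ forces $b=\hat\beta$. If all $\hat p_k>0$, the objective tends to $-\infty$ at infinity, so this point is the maximizer. The remaining cases follow by continuity.

## VII. Conclusion

In dimension at least three, two estimators can attain the vector UCRLB at different levels only if the Fisher information, up to a scalar factor, is locally a Hessian satisfying (5). In natural exponential families, one estimator suffices, and (5) leaves the three types of Theorem 2.

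Three questions remain open. We have not classified the case $m=2$, where Lemma 2(b) is not available. We have not treated weighted Frobenius norms. Finally, for infinite sample spaces, we have not listed the constants in (15) that correspond to probability distributions.

## Appendix A: Proof of Lemma 1

(a) By (1), every limit point of $D_N(x)$ is a minimizer in (2). Hence $I+D_N(x)\to F(x,\beta(x))$ on $U$, with $\beta$ measurable. The relatively closed sets

$$\{x\in U:\ 1/k\le\operatorname{Tr}(D_N^TD_N)\le m-1/k\ \text{ for all }N\ge k\}$$

cover $U$. By Baire's theorem, there is a ball on which the $D_N$ are eventually uniformly bounded and $\log\beta$ is bounded. There, after subtracting constants, a subsequence of the means converges uniformly to a Lipschitz map $f$. By dominated convergence, its weak Jacobian is $F(x,\beta(x))$.

To prove regularity, we use a difference-quotient argument of the kind in [13]. Let $w=f(\cdot+h)-f$ and $\delta=\beta(\cdot+h)-\beta$. For a smooth cutoff $\chi$,

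$$\nabla(\chi w)=-\chi\delta M+O(\|h\|),\qquad M=J\big(J+\beta(x)I\big)^{-1}\big(J+\beta(x+h)I\big)^{-1}.$$

The quadratic form $\phi(X)=(\operatorname{Tr}X)^2-\operatorname{Tr}(X^2)$ has zero integral on the Jacobian of a compactly supported Lipschitz map. Since $M$ is uniformly positive definite and $m\ge2$, $\phi(M)$ is bounded below by a positive constant. It follows that $\|\chi\delta\|_{L^2}=O(\|h\|)$, so $\beta$ has locally square-integrable weak derivatives.

The chain rule now gives (3) almost everywhere. Equality of mixed derivatives of $f$ yields

$$\beta_vw-\beta_wv=\beta F^{-1}(J_vGw-J_wGv).$$

Taking $v=e_i$ and $w=e_j$ with $j\ne i$ expresses $\partial_i\beta$ as a smooth function of $(x,\beta)$. Hence $\beta$ agrees almost everywhere with a smooth function.

(b) The spectral norm of $F$ is at most $1$, so $f$ has a Lipschitz extension. The variables $N\|\tilde x_N-x\|^2$ are uniformly integrable. Therefore, $\sqrt N(f(\tilde x_N)-f(x))-FJ^{-1}\Delta_N\to0$ in mean square. Consequently, $N\Sigma_N\to FJ^{-1}F^T$ and

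$$I+D_N=E\big\{\sqrt N(f(\tilde x_N)-f(x))\Delta_N^T\big\}\to F.\qquad\square$$

## Appendix B: Proof of Lemma 3

Here and in Appendix C, we use the following rules for symmetric $X$:

$$[X,v\wedge w]=Xv\odot w-Xw\odot v,\qquad[X,v\odot w]=Xv\wedge w+Xw\wedge v.$$

Clearly, $C(v)w=C(w)v$. Multiplying (5) by $J^{-1}$ on both sides shows that $C(v)$ is a symmetric matrix. Thus $J_v=JC(v)+av^T=C(v)J+va^T$, which gives (9).

Let $\Gamma(v)=J^{-1}J_v$. The expression $\partial_v\Gamma(w)+\Gamma(v)\Gamma(w)=J^{-1}\partial_v\partial_wJ$ is symmetric in $v,w$. Substituting (8) shows that the same is true of

$$\partial_vC(w)+C(v)C(w)+(Sv)w^T.$$

The skew and symmetric parts of this matrix relation are (10) and (11). By Lemma 2(b), $S$ is symmetric.

Take the commutator of (10) with $J$, and use (9). With $Y=JS-2C(a)$, the result is

$$Yv\odot w-Yw\odot v+Jv\odot Sw-Jw\odot Sv=0.$$

Evaluate this quadratic form at $\xi$, with $v,w\perp\xi$. We find that the projections of $J\xi$ and $S\xi$ on $\xi^\perp$ are parallel. Hence $\xi,J\xi,S\xi$ are linearly dependent for every $\xi$. In an eigenbasis of $J$, with eigenvalues $\lambda_i$, this means that

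$$\sum_{\text{cyclic}}(\lambda_j-\lambda_i)\,\xi_i\xi_j(S\xi)_l=0$$

for all distinct $i,j,l$.

The coefficient of $\xi_i^2\xi_j$ is $(\lambda_j-\lambda_i)S_{li}$. If $S_{li}=S_{il}\ne0$, then every other $\lambda_j$ equals both $\lambda_i$ and $\lambda_l$, so $J$ is scalar. Otherwise $S$ is diagonal, and the coefficient of $\xi_i\xi_j\xi_l$ shows that the points $(\lambda_i,S_{ii})$ are collinear. This is (12). □

## Appendix C: Proof of Theorem 2

It remains to show that statements 3 and 4 are equivalent.

### A. The Three Types Satisfy (5)

For a product, (5) holds with $a=0$.

For a spherical family and $z=x-x^*\ne0$, write $J=\lambda I+\varrho zz^T$ and $Jz=\lambda_1z$. Then $[J,J_v]=\varrho[J,v\odot z]=\varrho(1-\lambda_1/\lambda)Jv\wedge z$. The identity extends to $z=0$ by continuity.

For (15), let

$$C(v)=A(v)-\kappa\big((\mu^Tv)I+\mu\odot v\big),\qquad a=\nabla g+\kappa J\mu.\tag{20}$$

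Then $C$ is totally symmetric, and differentiation of (15) gives $J_v=C(Jv)+(a^Tv)I$. Since $J_vw=J_wv$, it follows that $J_w=C(w)J+wa^T$, and by transposition $J_w=JC(w)+aw^T$. These two expressions give (5).

### B. Necessity

Assume (5). Choose a ball on which the eigenvalues of $J$ have constant multiplicities, and on which each spectral projection $\Pi$ satisfies either $\Pi a\equiv0$ or $\Pi a\ne0$ everywhere. We call the eigenspace *inactive* in the first case and *active* in the second. For the eigenvalue $\lambda$, with $W$ the pseudoinverse of $\lambda I-J$, we have the standard formulas

$$\partial_v\Pi=WJ_v\Pi+\Pi J_vW,\qquad\Pi J_v\Pi=\lambda_v\Pi.\tag{21}$$

If $a\equiv0$, then $J_v$ commutes with $J$, so all the projections are constant. Thus $J$ is diagonal in a fixed orthonormal basis, $\psi$ is a sum of functions of one coordinate, and the family is a product.

From now on, $a\ne0$. If $u,u'$ are orthonormal vectors in one eigenspace, then (9) gives $0=u^T[J,C(u)]u'=a^Tu'$. Hence active eigenspaces are one-dimensional. In particular, $J$ is not scalar and (12) applies.

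*Step 1: Three or more distinct eigenvalues.* We have $\partial_va=(2\kappa J^2+\sigma J)v$. By (4), $J_uJv$ differs from $(a^Tu)Jv$ by a term symmetric in $u,v$. Equality of the mixed derivatives of $a$ therefore shows that

$$\big(2\kappa_uJ+(\sigma_u+2\kappa a^Tu)I\big)v$$

is symmetric in $u,v$. Let $u,v$ be the $j$th and $i$th eigenvectors, $i\neq j$. Then $2\kappa_u\lambda_i+\sigma_u+2\kappa a^Tu=0$, and $\lambda_i$ takes at least two values as $i$ varies. Hence

$$\kappa\text{ is constant},\qquad\nabla\sigma=-2\kappa a.\tag{22}$$

Define $A$ by the first relation in (20). It is analytic on all of $\Omega$, by (7) and (8). We aim to show that it is constant. Let

$$Z(u,v)=\partial_uA(v)=\partial_uC(v)+\kappa\big((v^TJu)I+Ju\odot v\big).$$

By (11) and (12), $Z(u,v)=Z(v,u)$, so $Z$ is a totally symmetric tensor of order four.

Differentiate the first relation in (9). Since $[J_u,C(v)]=[C(Ju),C(v)]$, (10) gives

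$$[J,\partial_uC(v)]=\kappa(v\wedge J^2u-Jv\wedge Ju)=-\kappa[J,Ju\odot v].$$

Thus $Z(u,v)$ commutes with $J$. By total symmetry, $Z$ vanishes on four eigenvectors unless they all lie in the same eigenspace.

Next, differentiate (10). By (9) and (22), $\partial_uS=2\kappa C(Ju)$. Also,

$$[Ju\odot w,C(v)]+[C(w),Ju\odot v]=w\wedge C(Ju)v-v\wedge C(Ju)w.$$

The terms in $\kappa$ cancel, leaving

$$[Z(u,w),C(v)]+[C(w),Z(u,v)]=0.$$

Let $u=v$ be an active unit eigenvector with eigenvalue $\lambda$, and let $w$ be a unit eigenvector with eigenvalue $\lambda'\neq\lambda$. Then $Z(u,w)=0$ and $Z(u,u)=\zeta uu^T$, so $\zeta\,u^TC(w)w=0$. By (9), $(\lambda-\lambda')u^TC(w)w=-a^Tu\ne0$. Therefore $\zeta=0$, and

$$\partial_uA=0\quad\text{for every active eigenvector }u.\tag{23}$$

*Step 2: An inactive eigenspace forces rotational symmetry.* Here the number of distinct eigenvalues is arbitrary. Let $E$ be inactive, with eigenvalue $\lambda$ and projection $\Pi$, and let $\eta=\lambda W^2a\ne0$. Multiplying (5) by $\Pi$ on the right and using (21), we get

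$$(I-\Pi)J_v\Pi=\lambda Wa(\Pi v)^T,\qquad\partial_v\Pi=\eta\odot\Pi v.\tag{24}$$

For $u\in E$ and $w,w'\perp E$, (24) gives $w'^TJ_uw=w'^TJ_wu=0$. Moreover, $\partial_ua=JSu\in E$. Along a curve tangent to $E$, choose an orthonormal frame of $E^\perp$ whose derivatives lie in $E$. In this frame, both $a$ and the restriction of $J$ to $E^\perp$ are constant.

We claim that $\lambda$ is also constant along the curve. If $\dim E\ge2$, then $\lambda_u=u'^TJ_uu'=u'^TJ_{u'}u=0$ for orthonormal $u,u'\in E$. If $\dim E=1$, there are at least three distinct eigenvalues, so (22) holds. Differentiating $\Pi a=0$ along $E$ shows that $\lambda$ is a zero of

$$\ell\mapsto2\kappa\ell+\sigma+a^T\big(\ell I-J|_{E^\perp}\big)^{-2}a.$$

This rational function has a pole, so it is not identically zero, and it does not change along the curve. The claim follows.

Consequently, $\eta$ is constant in the frame, so $\partial_u\eta\in E$. Differentiating $\Pi\eta=0$ then gives $\partial_u\eta=-\|\eta\|^2u$. For $w\perp E$, the identity $\partial_w\partial_u\Pi=\partial_u\partial_w\Pi$ and (24) give $\partial_w\eta\odot u=(\eta^Tw)\,\eta\odot u$. Altogether,

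$$\nabla\eta=\eta\eta^T-\|\eta\|^2\Pi.$$

It follows that the projection $P=\Pi+\eta\eta^T/\|\eta\|^2$ is constant, and that $z=-\eta/\|\eta\|^2$ has Jacobian $P$. Hence $z=P(x-x^*)$ for some $x^*$.

For a unit vector $u\in E$ and $w\perp E$, we have $\lambda_w=w^TJ_uu=\lambda w^TWa$. Thus $\nabla\lambda=(\lambda I-J)\eta$, and

$$\nabla(P\mu-\lambda z)=P(J-\lambda I)-z(\nabla\lambda)^T=0.$$

So $P\mu=c+\lambda z$ with $c$ constant. This means that $\psi(x^*+\xi)-c^T\xi$ is locally invariant under rotations of the range of $P$.

The exponential of this function is the Laplace transform of a tilted and translated copy of the base measure of $t$. By uniqueness of Laplace transforms, that measure is invariant under these rotations. The invariance of the function and of $\Omega$ is therefore global. Since $P$ has rank at least two, $x\in\Omega$ implies $x-2P(x-x^*)\in\Omega$. By convexity, $\Omega$ contains the segment from $x$ to $x-P(x-x^*)$.

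*Step 3: Conclusion.* If there are exactly two distinct eigenvalues, one eigenspace is active, and the other has dimension $m-1\ge2$ and is inactive. Then $P=I$ in Step 2, and the family is spherical.

Otherwise, Step 1 applies. For an inactive eigenspace $E$, the vector $z=P(x-x^*)$ is a combination of active eigenvectors. By (23), $\partial_zA=0$ on the ball, and hence on $\Omega$ by analyticity. Following the segment above, we see that $A$ takes the same value at $x$ and at $x-P(x-x^*)$. Therefore, $\partial_uA=0$ for $u\in E$ as well, and $A$ is constant.

By (9) and (20), every derivative of $J-A(\mu)+\kappa\mu\mu^T$ is now a scalar matrix. This is (15). □

## Appendix D: Proof of Theorem 3

A rotation-invariant measure with finite support is a point mass. By Theorem 2, we may therefore assume (15). We write $\equiv$ for equality up to a scalar matrix.

Choose an edge, with direction $d$, of the convex hull of the values of $t$. Letting $x$ tend to infinity along an outer normal gives the one-parameter family on that edge. Parameterize the edge by $[0,1]$, and let $\vartheta$ be the natural parameter and $s(\vartheta)$ the mean.

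Since $dd^T$ is not scalar, (15) shows that the variance $s'$ is a polynomial in $s$ with quadratic term $-\kappa s^2$. It is positive on $(0,1)$ and vanishes at both ends. Hence $s'=\kappa s(1-s)$ with $\kappa>0$, and the Laplace transform is proportional to $(1+ce^{\kappa\vartheta})^{1/\kappa}$ with $c>0$. This function must be entire, so $n=1/\kappa$ is a positive integer.

By (15), $\Lambda=e^{\kappa\psi}$ satisfies the linear equation

$$\nabla^2\Lambda=L+hI,\qquad L=\kappa\Lambda B+A(\nabla\Lambda),$$

for some function $h$. For $j\ne i$, equality of mixed derivatives gives $\partial_ih=\partial_jL_{ij}-\partial_iL_{jj}$. Thus all first derivatives of $(\Lambda,\nabla\Lambda,h)$ are linear functions of this triple, with constant coefficients. The space of complex solutions is consequently finite-dimensional and closed under differentiation. It follows that $\Lambda=\sum_kc_k(x)e^{x^Tt_k}$, with nonzero polynomials $c_k$ and distinct $t_k\in\mathbb C^m$, and that each $e^{x^Tt_k}$ is itself a solution.

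Exponential polynomials form an integral domain, and $\Lambda^n=e^\psi$ has constant coefficients. Comparing degrees, we see that the $c_k$ are constants. If $t_k$ is a vertex of the convex hull of the exponents, then $nt_k$ occurs in $\Lambda^n$ and is real. Hence all the $t_k$ are real. They affinely span $\mathbb R^m$, because $J$ is nonsingular, and

$$t_kt_k^T\equiv\kappa B+A(t_k).$$

Fix an index $j$, and put $d_k=t_k-t_j$. The totally symmetric map $\tilde A(v)=A(v)-t_j\odot v-(t_j^Tv)I$ satisfies $\tilde A(d_k)=d_kd_k^T+h_kI$ for some scalars $h_k$. If $d_l=bd_k\neq0$, then $b^2=b$, so distinct nonzero vectors $d_k,d_l$ are linearly independent.

The identity $\tilde A(d_k)d_l=\tilde A(d_l)d_k$ now gives $h_k=h_l=d_k^Td_l$. Thus $(t_k-t_j)^T(t_l-t_j)$ has a single value $\omega_j$ for all distinct $k,l\ne j$. Adding two such relations yields (16).

It remains to show that all $c_k$ are positive. For the vertices, this follows from $\Lambda>0$. Suppose that there is also an interior point $t_0=\sum_{k\ge1}b_kt_k$, where $0<b_k<1$ and $\sum_kb_k=1$. If $t_0+(n-1)t_1$ is written as a sum of $n$ points with multiplicities $n_k$, then $(n_0-1)b_k+n_k=0$ for $k\ge2$. This forces $n_0=1$, so the representation is unique. The corresponding coefficient of $e^\psi$ is $nc_0c_1^{n-1}$, and hence $c_0>0$.

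Thus $e^\psi=\Lambda^n$ is the Laplace transform of the $n$-fold convolution of a positive measure on an orthocentric set. □

## References

[1] A. O. Hero, J. A. Fessler, and M. Usman, "Exploring estimator bias-variance tradeoffs using the uniform CR bound," *IEEE Trans. Signal Processing*, vol. 44, pp. 2026–2041, 1996.

[2] Y. C. Eldar, "Minimum variance in biased estimation: Bounds and asymptotically optimal estimators," *IEEE Trans. Signal Processing*, vol. 52, pp. 1915–1930, 2004.

[3] Y. C. Eldar, "Uniformly improving the Cramér–Rao bound and maximum-likelihood estimation," *IEEE Trans. Signal Processing*, vol. 54, pp. 2943–2956, 2006.

[4] Z. Ben-Haim and Y. C. Eldar, "A lower bound on the Bayesian MSE based on the optimal bias function," *IEEE Trans. Inform. Theory*, vol. 55, pp. 5179–5196, 2009.

[5] A. Derumigny and J. Schmidt-Hieber, "On lower bounds for the bias-variance trade-off," *Ann. Statist.*, vol. 51, pp. 1510–1533, 2023.

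[6] R. A. Wijsman, "On the attainment of the Cramér–Rao lower bound," *Ann. Statist.*, vol. 1, pp. 538–542, 1973.

[7] M. Casalis, "The $2d+4$ simple quadratic natural exponential families on $\mathbb R^d$," *Ann. Statist.*, vol. 24, pp. 1828–1854, 1996.

[8] G. Letac and J. Wesołowski, "Laplace transforms which are negative powers of quadratic polynomials," *Trans. Amer. Math. Soc.*, vol. 360, pp. 6475–6496, 2008.

[9] A. L. Edmonds, M. Hajja, and H. Martini, "Orthocentric simplices and their centers," *Results Math.*, vol. 47, pp. 266–295, 2005.

[10] M. Dajczer and R. Tojeiro, "Commuting Codazzi tensors and the Ribaucour transformation for submanifolds," *Results Math.*, vol. 44, pp. 258–278, 2003.

[11] J. Gibbons and S. P. Tsarev, "Conformal maps and reductions of the Benney equations," *Phys. Lett. A*, vol. 258, pp. 263–271, 1999.

[12] J. Nash, "The imbedding problem for Riemannian manifolds," *Ann. Math.*, vol. 63, pp. 20–63, 1956.

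[13] V. Šverák, "On Tartar's conjecture," *Ann. Inst. H. Poincaré Anal. Non Linéaire*, vol. 10, pp. 405–412, 1993.
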